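\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\DeclareMathOperator{\clip}{clip}

\title{\bf A Short Proof of Almost Sure Convergence for Stochastic\\
Gradient Methods with Clipping and Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipping stochastic gradients and perturbing them with Gaussian noise is a common way to make training stable and private. Mukherjee and Liu recently showed that, for a smooth objective and bounded gradient noise, this procedure drives the gradient to zero almost surely (a.s.), also with heavy-ball or Nesterov momentum. Their proof combines the Robbins--Siegmund theorem, martingale convergence, and a lemma that excludes oscillations. In this work, we prove their last-iterate theorem without any of these tools. One algebraic identity shows that the cube of the truncated gradient norm has summable increments, so it converges, and its limit can only be zero. The proof treats the three methods at once and recovers the best-iterate rates. It also allows the clipping threshold to equal the noise bound, below which convergence can fail.
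\end{abstract}

\section{Introduction}

Private training of machine learning models commonly caps the norm of each stochastic gradient and then adds Gaussian noise \cite{abadi}. The result is stochastic gradient descent with clipping and additive noise (SGD-CN). Its updates are biased, and the bias can keep the iterates away from stationary points \cite{chen,koloskova}.

Mukherjee and Liu \cite{ml} showed that this does not happen when the gradient noise is bounded by a constant smaller than the clipping threshold. Their main theorem \cite[Theorem~4]{ml} states that $\nabla f(\xv_t)\to0$ a.s.\ for SGD-CN and for its heavy-ball and Nesterov variants. A descent inequality shows that a weighted sum of a function of the gradient norms is finite, so the gradient vanishes along a subsequence. Most of the difficulty lies in passing to the whole sequence.

Several ways of making this passage are known. The classical analysis of Bertsekas and Tsitsiklis \cite{bt} was shortened by Orabona \cite{orabona}, whose lemma is applied to momentum methods in \cite{ly,ml}. Li and Milzarek \cite{lm} give a general criterion of the same kind. These shorter proofs first control the accumulated noise by martingale convergence, and then rule out repeated excursions of the gradient norm by contradiction. Oscillation and stopping-time arguments under other assumptions appear in \cite{patel,jin}. When each step is bounded by a constant times the step size, the noise need not be separated \cite{litan}, but Gaussian perturbations violate such a bound. Bottou, Curtis, and Nocedal \cite{bcn} instead expand $\|\nabla f\|^2$ along the iterates to obtain convergence in expectation, at the price of an additional assumption on second derivatives.

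In this work, we replace both the martingale step and the excursion step by a direct estimate. It is modelled on Tao's alternative to Barb\u{a}lat's lemma \cite{tao} (see also \cite{fw}): if $u\in L^2(0,\infty)$ has a bounded derivative, then $(u^3)'=3u^2u'$ is integrable, so $u$ has a limit, which must be zero. We observe that this argument survives discretization and unbounded noise once the gradient norm is truncated. We have not found it used in the analysis of stochastic gradient methods. We also give an alignment bound for the clipped gradient that needs no case distinctions. Apart from basic properties of conditional expectation, the only probabilistic fact in our proof of the main theorem is that a nonnegative series with finite expectation is finite a.s.

\section{Preliminaries and Assumptions}

We work in the setting of \cite{ml} and mostly keep its notation.

\medskip\noindent
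\textbf{Problem statement:} Given a possibly nonconvex $f:\Rb^d\to\Rb$, we want to show that
\[
    r_t:=\|\nabla f(\xv_t)\|
\]
tends to zero a.s.\ along the iterates of the methods below. Let $\Fc_t$ be the history up to the moment when $\xv_t$ is known, and write $\Eb_t[\cdot]:=\Eb[\cdot\mid\Fc_t]$.

\begin{definition}[Clipped noisy gradient]
Let $\gv_t=\nabla f(\xv_t;\xi_t)$ be the stochastic gradient. For $q>0$, set
\[
    \gv_t^{CN}:=\clip_q(\gv_t)+q\zeta_t,
    \qquad
    \clip_q(\gv):=\frac{q}{\max\{q,\|\gv\|\}}\,\gv,
\]
where $\zeta_t\sim\mathcal N(0,\sigma_{CN}^2I)$ is independent of $(\Fc_t,\xi_t)$.
\end{definition}

Because $\|\clip_q(\gv_t)\|\le q$ and $\zeta_t$ is centred and independent,
\begin{equation}\label{eq:moments}
    \|\Eb_t\gv_t^{CN}\|\le q,
    \qquad
    \Eb_t\|\gv_t^{CN}\|^2\le Q^2:=q^2(1+d\sigma_{CN}^2).
\end{equation}

\begin{definition}[The three methods]
Fix $\beta\in[0,1)$. The heavy-ball method (SHB-CN) is
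\[
    \xv_{t+1}=\xv_t-\alpha_t\gv_t^{CN}+\beta(\xv_t-\xv_{t-1}),
\]
and Nesterov's method (SNAG-CN) is
\[
    \yv_{t+1}=\xv_t-\alpha_t\gv_t^{CN},
    \qquad
    \xv_{t+1}=\yv_{t+1}+\beta(\yv_{t+1}-\yv_t).
\]
For $\beta=0$, both reduce to SGD-CN.
\end{definition}

We take the initial points to be bounded, for instance deterministic. This loses nothing for almost sure statements: for general random initial points, condition on the $\Fc_1$-measurable event that their norms are at most $N$, and let $N\to\infty$.

\begin{assumption}[$L$-smoothness]\label{as:smooth}
The gradient $\nabla f$ is $L$-Lipschitz, and $f^*:=\inf f>-\infty$.
\end{assumption}

Integrating $\nabla f$ along a segment gives the usual consequence
\begin{equation}\label{eq:smooth}
    f(\yv)\le f(\xv)+\langle\nabla f(\xv),\yv-\xv\rangle+\tfrac L2\|\yv-\xv\|^2.
\end{equation}

\begin{assumption}[Bounded noise]\label{as:noise}
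For every $t$, we have $\Eb_t\gv_t=\nabla f(\xv_t)$ and $\|\gv_t-\nabla f(\xv_t)\|\le\sigma_g$ a.s. The clipping threshold satisfies $q\ge\sigma_g$.
\end{assumption}

\begin{assumption}[Step sizes]\label{as:steps}
The numbers $\alpha_t\ge0$ satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}

\begin{remark}
These are the hypotheses of \cite[Theorem~4]{ml}, with $q>\sigma_g$ relaxed to $q\ge\sigma_g$. The step sizes need not be monotone.
\end{remark}

\section{Background and Lemmas on Clipping and Momentum}

By monotone convergence, nonnegative random variables $X_t$ satisfy
\begin{equation}\label{eq:tonelli}
    \sum_t\Eb X_t<\infty
    \quad\Longrightarrow\quad
    \sum_tX_t<\infty\quad\text{a.s.}
\end{equation}
As in \cite{ml}, we measure stationarity by $\Psi_q(r):=\min\{r^2,qr\}$. We first show that the mean update is a descent direction. The idea is to replace the random clipping factor by the midpoint of an interval that contains it.

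\begin{proposition}[Alignment]\label{prop:align}
Under Assumption~\ref{as:noise},
\[
    \langle\nabla f(\xv_t),\Eb_t\gv_t^{CN}\rangle\ge\tfrac14\Psi_q(r_t).
\]
\end{proposition}

\begin{proof}
Let $\lambda:=q/(q+r_t)$, which is $\Fc_t$-measurable. Since $\|\gv_t\|\le q+r_t$, clipping multiplies $\gv_t$ by a factor in $[\lambda,1]$. Hence
\[
    \Bigl\|\clip_q(\gv_t)-\frac{1+\lambda}{2}\,\gv_t\Bigr\|
    \le\frac{1-\lambda}{2}\,(q+r_t)=\frac{r_t}{2}.
\]
By unbiasedness and the Cauchy--Schwarz inequality,
\[
    \langle\nabla f(\xv_t),\Eb_t\gv_t^{CN}\rangle
    \ge\frac{1+\lambda}{2}\,r_t^2-\frac{r_t^2}{2}
    =\frac{qr_t^2}{2(q+r_t)}
    \ge\frac{qr_t^2}{4\max\{q,r_t\}}
    =\frac14\Psi_q(r_t).\qedhere
\]
\end{proof}

\begin{remark}
The corresponding bound in \cite[Proposition~2]{ml} has the constant $1-\sigma_g/q$. That constant is better for large $q$, but vanishes at $q=\sigma_g$. Only positivity of the constant matters below.
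\end{remark}

We handle momentum by the standard change of variables \cite{gfj,ly,ml}. Let $\vv_t:=\xv_t-\xv_{t-1}$ for SHB-CN and $\vv_t:=\xv_t-\yv_t$ for SNAG-CN, and set
\[
    \zv_t:=\xv_t+\frac{\beta}{1-\beta}\vv_t,
    \qquad
    a_t:=\frac{\alpha_t}{1-\beta},
    \qquad
    \delta_t:=\|\nabla f(\zv_t)-\nabla f(\xv_t)\|.
\]

\begin{lemma}[Momentum]\label{lem:momentum}
Under Assumptions~\ref{as:smooth} and~\ref{as:steps}, each method satisfies
\[
    \zv_{t+1}=\zv_t-a_t\gv_t^{CN},
    \qquad
    \sum_t\Eb\|\vv_t\|^2<\infty,
    \qquad
    \sum_t\Eb\delta_t^2<\infty.
\]
\end{lemma}

\begin{proof}
With $\gamma=1$ for SHB-CN and $\gamma=\beta$ for SNAG-CN, the updates read
\[
    \vv_{t+1}=\beta\vv_t-(1-\beta)\gamma a_t\gv_t^{CN},
    \qquad
    \xv_{t+1}-\xv_t=\vv_{t+1}-(1-\gamma)a_t\gv_t^{CN}.
\]
Therefore
\[
    \zv_{t+1}-\zv_t
    =\frac{\vv_{t+1}-\beta\vv_t}{1-\beta}-(1-\gamma)a_t\gv_t^{CN}
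    =-a_t\gv_t^{CN}.
\]
Convexity of $\|\cdot\|^2$ and \eqref{eq:moments} give
$\Eb\|\vv_{t+1}\|^2\le\beta\,\Eb\|\vv_t\|^2+(1-\beta)Q^2a_t^2$.
Summing over $t\le T$ and rearranging,
\[
    \sum_{t\le T}\Eb\|\vv_t\|^2\le\frac{\Eb\|\vv_1\|^2}{1-\beta}+Q^2\sum_{t\ge1}a_t^2
    \qquad\text{for every }T.
\]
The last claim follows from $\delta_t\le\frac{L\beta}{1-\beta}\|\vv_t\|$.
\end{proof}

\section{Almost Sure Convergence Rate Analysis}

\subsection{Weighted Summability}

We apply the usual descent estimate to $f(\zv_t)$, as in \cite{ml}, and sum it in expectation.

\begin{theorem}[Weighted summability]\label{thm:sum}
Under Assumptions~\ref{as:smooth}--\ref{as:steps}, SGD-CN, SHB-CN, and SNAG-CN satisfy
\[
    \sum_ta_t\,\Eb\Psi_q(r_t)<\infty.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:align} and \eqref{eq:moments} give
$\langle\nabla f(\zv_t),\Eb_t\gv_t^{CN}\rangle\ge\frac14\Psi_q(r_t)-q\delta_t$.
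Thus, by \eqref{eq:smooth} and Lemma~\ref{lem:momentum},
\begin{equation}\label{eq:descent}
    \Eb_tf(\zv_{t+1})
    \le f(\zv_t)-\frac{a_t}{4}\Psi_q(r_t)+qa_t\delta_t+\frac{LQ^2}{2}a_t^2.
\end{equation}
All terms are integrable, since the iterates have finite second moments and $f$ grows at most quadratically. Take expectations, telescope, and use $f\ge f^*$ and $2a_t\delta_t\le a_t^2+\delta_t^2$:
\[
    \frac14\sum_ta_t\,\Eb\Psi_q(r_t)
    \le\Eb f(\zv_1)-f^*+\frac q2\sum_t\Eb\delta_t^2+\frac{q+LQ^2}{2}\sum_ta_t^2
    <\infty.\qedhere
\]
\end{proof}

\subsection{Best-Iterate Rates}

The next corollary contains all conclusions of \cite[Theorems~1--3]{ml}. It is not used in the proof of the main theorem.

\begin{corollary}[Rates]\label{cor:rates}
Let Assumptions~\ref{as:smooth}--\ref{as:steps} hold, and put $A_t:=\sum_{i\le t}\alpha_i$. For each of the three methods, the following hold a.s.
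\begin{enumerate}
    \item The series $\sum_t\alpha_t\Psi_q(r_t)$ and $\sum_t\|\vv_t\|^2$ are finite. Hence $\vv_t\to0$ and $\zv_t-\xv_t\to0$.
    \item $\min_{i\le t}\Psi_q(r_i)=o(1/A_t)$ and $\min_{i\le t}r_i^2=o(1/A_t)$.
    \item If $f$ is $\mu$-strongly convex, then $\min_{i\le t}(f(\xv_i)-f^*)=o(1/A_t)$.
\end{enumerate}
For $\alpha_t=\Theta(t^{\theta-1})$ with $\theta\in(0,\frac12)$, these rates are $o(t^{-\theta})$. For SGD-CN, $f(\xv_t)$ also has a finite limit a.s.
\end{corollary}

\begin{proof}
Item 1 follows from Theorem~\ref{thm:sum}, Lemma~\ref{lem:momentum}, and \eqref{eq:tonelli}. Let $m_t:=\min_{i\le t}\Psi_q(r_i)$. By item 1, $m_tA_t$ is bounded, so $m_t\to0$. For $t\ge n$,
\[
    m_tA_t\le m_tA_n+\sum_{i>n}\alpha_i\Psi_q(r_i).
\]
Letting $t\to\infty$ and then $n\to\infty$ gives $m_tA_t\to0$. Once $m_t\le q^2$, we have $m_t=\min_{i\le t}r_i^2$, which proves item 2. Item 3 follows because strong convexity gives $f(\xv_i)-f^*\le r_i^2/(2\mu)$.

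For $\beta=0$, we have $\zv_t=\xv_t$ and $\delta_t=0$. By \eqref{eq:descent}, $f(\xv_t)-f^*+\frac{LQ^2}{2}\sum_{i\ge t}\alpha_i^2$ is then a nonnegative supermartingale. Every nonnegative supermartingale has a finite limit a.s.\ \cite[Chapter~11]{williams}, and the last claim follows.
\end{proof}

\section{Last-Iterate Convergence Analysis}

To pass from Theorem~\ref{thm:sum} to the whole sequence, we use a discrete stochastic form of Tao's lemma \cite{tao}.

\begin{lemma}[Summable increments of the cube]\label{lem:cube}
Let the numbers $a_t\ge0$ satisfy $\sum_ta_t=\infty$ and $\sum_ta_t^2<\infty$. Let $u_t\in[0,q]$ be $\Fc_t$-measurable, and suppose that for some constant $K\ge0$,
\[
    \sum_ta_t\,\Eb u_t^2<\infty,
    \qquad
    \Eb_t(u_{t+1}-u_t)^2\le K^2a_t^2.
\]
Then $u_t\to0$ a.s.
\end{lemma}

\begin{proof}
Write $\Delta_t:=u_{t+1}-u_t$, so that $\Eb_t|\Delta_t|\le Ka_t$. The identity
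\[
    u_{t+1}^3-u_t^3=3u_t^2\Delta_t+(u_{t+1}+2u_t)\Delta_t^2
\]
gives
\[
    \sum_t\Eb\bigl|u_{t+1}^3-u_t^3\bigr|
    \le3K\sum_ta_t\,\Eb u_t^2+3qK^2\sum_ta_t^2<\infty.
\]
By \eqref{eq:tonelli}, both $\sum_t|u_{t+1}^3-u_t^3|$ and $\sum_ta_tu_t^2$ are finite a.s. The first fact shows that $u_t$ converges. The second, with $\sum_ta_t=\infty$, shows that the limit is zero.
\end{proof}

\begin{theorem}[Last-iterate convergence]\label{thm:last}
Under Assumptions~\ref{as:smooth}--\ref{as:steps}, for every $\beta\in[0,1)$, the iterates of SGD-CN, SHB-CN, and SNAG-CN satisfy
\[
    \|\nabla f(\xv_t)\|\to0\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Let $u_t:=\min\{\|\nabla f(\zv_t)\|,q\}$. This is an $L$-Lipschitz function of $\zv_t$, so Lemma~\ref{lem:momentum} and \eqref{eq:moments} give
\[
    \Eb_t(u_{t+1}-u_t)^2\le L^2Q^2a_t^2.
\]
Since $u_t\le\min\{r_t,q\}+\delta_t$, we also have
\[
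    u_t^2\le2\Psi_q(r_t)+2\delta_t^2.
\]
As $a_t$ is bounded, Theorem~\ref{thm:sum} and Lemma~\ref{lem:momentum} yield $\sum_ta_t\Eb u_t^2<\infty$. By Lemma~\ref{lem:cube}, $u_t\to0$, that is, $\nabla f(\zv_t)\to0$ a.s. Finally, $\delta_t\to0$ a.s.\ by Lemma~\ref{lem:momentum} and \eqref{eq:tonelli}, so $\nabla f(\xv_t)\to0$ a.s.
\end{proof}

\begin{remark}[Comparison with earlier proofs]
The proof in \cite{ml} applies the Robbins--Siegmund theorem to an energy function and deduces that the gradients are bounded along each path. It then bounds the mean clipped gradient by a multiple of the true gradient, proves convergence of the noise series, and invokes the lemma of \cite{orabona}. One could shorten this by citing \cite[Theorem~2.1]{lm}, but the martingale and excursion arguments would then sit inside the cited result.

The proof above needs none of these steps, for two reasons. Truncation makes boundedness automatic. Cubing makes the first-order term of size $a_tu_t^2$, which is exactly what the descent inequality controls, whereas squaring would give $a_tu_t$. We can therefore take absolute values, and Lemma~\ref{lem:cube} uses no cancellation in the noise.
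\end{remark}

\begin{remark}[The condition $q\ge\sigma_g$ is sharp]
Suppose $q<\sigma_g$. We use two-point noise, as in the bias examples of \cite{chen,koloskova}. Run SGD-CN on $f(x)=x^2/2$ in one dimension with $g_t=x_t+\xi_t$. Let the $\xi_t$ be independent, equal to $\sigma_g$ with probability $q/(q+\sigma_g)$ and to $-q$ otherwise. This noise is centred and bounded by $\sigma_g$. The continuous function $h(x):=\Eb\clip_q(x+\xi_1)$ satisfies $h(0)=q(q-\sigma_g)/(q+\sigma_g)<0$. Hence, on the event $\{x_t\to0\}$,
\[
    M_t:=\sum_{i\le t}\alpha_i\bigl(g_i^{CN}-h(x_i)\bigr)
    =x_1-x_{t+1}-\sum_{i\le t}\alpha_ih(x_i)\to+\infty.
\]
The summands of $M_t$ are orthogonal, so $\sup_t\Eb M_t^2\le Q^2\sum_i\alpha_i^2<\infty$. By Fatou's lemma, the event $\{f'(x_t)\to0\}$ has probability zero.
\end{remark}

\section{Conclusion}

We gave a self-contained proof of the last-iterate theorem of Mukherjee and Liu for SGD-CN, SHB-CN, and SNAG-CN, under the sharp condition $q\ge\sigma_g$. After the descent inequality is summed in expectation, convergence follows from one identity for a difference of cubes. Lemma~\ref{lem:cube} uses only weighted summability and a conditional second-moment bound on the increments. It may therefore shorten the analysis of other biased methods, such as those with normalized or compressed gradients.

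\end{document}
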